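# On the Invariants of Polynomial Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A P-recursive program has integer counters, to which it adds constants, and numerical variables, which it updates linearly with coefficients that are polynomials in the counters. With a single step counter these programs are the P-finite automata of Buna-Marginean, Cheval, Shirmohammadi and Worrell. We show that the ideal of all polynomial invariants of a P-recursive program is computable, for any number of counters and arbitrary branching. Rational coefficients and polynomial disequality guards on the counters are also allowed. This is a common generalisation of the computability of the strongest algebraic invariant of an affine program and of the algebraic relations among P-recursive sequences. The main step is a flatness theorem: the executions in some language $w_1^*\cdots w_m^*$ already reach a Zariski dense subset of the reachable configurations. As an application, P-finite automata can be minimised effectively.

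## 1 Introduction

A polynomial invariant of a program is a polynomial equation that holds in every reachable configuration. These invariants form an ideal, whose zero set is the Zariski closure of the reachable set. Invariants up to a given degree can be computed for all programs with polynomial assignments [18]. Computing the whole ideal is much harder, since one must certify that no invariant of higher degree has been missed.

Hrushovski, Ouaknine, Pouly and Worrell solved this problem for programs with affine assignments and nondeterministic branching. They also showed that it is unsolvable for polynomial assignments [10]. Even for a single polynomial loop it is at least as hard as the Skolem problem [19]. It is therefore natural to ask which kinds of non-linearity can be allowed.

A very common kind is multiplication by a loop counter. It occurs in the computation of factorials, binomial coefficients, orthogonal polynomials and continued fractions. Buna-Marginean, Cheval, Shirmohammadi and Worrell [4] isolated it in the model of *P-finite automata*, or *P-recursive programs*, and gave polynomial-time algorithms for equivalence and exact learning. They compared the model with the extended P-solvable loops used in invariant generation, and observed that it defines sequences outside that class. Their paper does not compute invariants. Their learner for P-finite automata, unlike their learner for $\mathbb Z$-weighted automata, also comes with no guarantee of minimality.

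**Contributions of this paper.** We work with P-recursive programs that have any number of counters, each of which may increase or decrease.

- We prove that every such program is flat up to Zariski closure: from any initial set, some language $w_1^*\cdots w_m^*$ reaches a dense subset of the reachable set (Theorem 2.2).
- We deduce that the ideal of all polynomial invariants is computable (Theorem 2.1). The result extends to control locations, rational coefficients and guards $p(x)\neq0$ on the counters. In particular, boundedness and termination of such programs are decidable (Corollary 7.2).
- We show that the algebraic relations among P-finite series are computable, as is a P-finite automaton with the least number of states. Hence minimal P-finite automata can be learned with polynomially many queries (Theorem 7.3).

These are computability results. With an unbounded number of counters, the size of the output has no primitive recursive bound. If counters may also be reset, the ideal is no longer computable. Both facts are explained in Section 7.2.

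**Related Work.** Our theorem has two known special cases. Without counters it is the result of [10], which builds on the algorithm of Derksen, Jeandel and Koiran for matrix groups [5]. With one counter, no branching and a single initial configuration, it follows from Feng's algorithm for difference Galois groups [7]. We use Feng's algorithm and his specialisation theorem [8] to handle individual loops.

Kovács [15] computes invariants of P-solvable loops. Humenberger, Jaroschek and Kovács [11, 12] treat loops whose branches have closed forms built from hypergeometric terms, each branch having its own counter. Here no closed form is assumed, and the counters are shared between branches. Ait El Manssour, Naraghi, Shirmohammadi and Worrell [1] compute Zariski closures of products of constant matrices along the runs of a one-counter system. Their counter restricts the runs, and may be tested for zero, but it does not occur in the matrices.

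Section 4 adapts several existing ideas. The graph on maps of a fixed rank, and its analysis by exterior algebra, come from [10]. The reduction of the group case to a torsion group is in the spirit of [5]. Lemma 4.2 is a semilinear form of a pumping lemma of Jacob [13]; see also [1]. The word *flat* is borrowed from the verification of counter systems [16].

## 2 Overview

### P-Recursive Programs with Counters

Consider the following program, started with $y=(1,0,0,1,1)$ and $x=1$.

```
def prog(y1,y2,y3,y4,y5,x) =
  match read() with
  | None   -> return (y1,y2,y3,y4,y5)
  | Some a -> prog(y1+x*y2, y1, y3+x*y4, y3, x*y5, x+1)
  | Some b -> prog(y1, y1+x*y2, y3, y3+x*y4, x*y5, x+1)
```

The first branch runs two copies of the recurrence that counts involutions, and the two branches do not commute. One invariant is $(y_1y_4-y_2y_3)^2=y_5^2$. Our task is to find all invariants.

Formally, a *P-recursive program* with $k$ counters $x=(x_1,\dots,x_k)$ and $n$ variables consists of a finite alphabet $\Sigma$ and maps $\delta:\Sigma\to\mathbb Z^k$ and $\mu:\Sigma\to\mathbb C[x]^{n\times n}$. A *configuration* is a pair $(s,y)\in\mathbb C^k\times\mathbb C^{n}$, with $y$ a row vector. A letter acts by
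$$(s,y)\,\sigma=\big(s+\delta(\sigma),\ y\,\mu(\sigma,s)\big).$$
Words act by the same formula, where
$$\delta(uv)=\delta(u)+\delta(v),\qquad \mu(uv,x)=\mu(u,x)\,\mu(v,x+\delta(u)).$$
We call $\delta(w)$ the *effect* of $w$. For a set $Z$ of configurations and a language $L$, put $ZL=\{zw:z\in Z,\ w\in L\}$. An overline on a set denotes Zariski closure. The P-finite automata of [4] are the case $k=1$, $\delta(\sigma)=1$, with a single initial configuration and a linear output.

**Theorem 2.1.** *There is an algorithm that, given a P-recursive program and a Zariski closed set $Z$ of configurations, both defined over $\overline{\mathbb Q}$, computes generators of the ideal of all polynomials vanishing on $Z\Sigma^*$.*

Two small examples show what the algorithm has to deal with. First, take the loop
$$(x,y_1,y_2)\leftarrow(x+1,\ xy_1,\ (x+N)y_2)$$
from $(1,1,1)$, where $N$ is a positive integer. Its ideal is generated by $N!\,y_2-x(x+1)\cdots(x+N-1)\,y_1$. Thus the dimension and degree of a program do not bound the degree of its invariants.

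Second, take $(x,y)\leftarrow(x-1,xy)$. The orbit of $(\frac12,1)$ is dense in the plane. The orbit of $(N,1)$ meets the singularity $x=0$, and its closure is the line $y=0$ together with $N+1$ points. With several counters, such singularities form hypersurfaces, which a run may or may not be able to avoid.

### The Algorithm

A *loop sequence* is a language of the form $B=w_1^*\cdots w_m^*$ with $w_i\in\Sigma^*$. If $B$ and $B'$ are loop sequences, then so is $BB'$, and it contains $B\cup B'$.

**Theorem 2.2.** *For every P-recursive program and every set $Z$ of configurations there is a loop sequence $B$ such that $\overline{ZB}=\overline{Z\Sigma^*}$.*

Fix a computable list $w_1,w_2,\dots$ in which every word occurs infinitely often. The algorithm is as follows.

```
def closure(Z) =
  X := Z
  for i = 1, 2, ... do
    if Xσ ⊆ X for every letter σ then return X
    X := Zariski closure of X w_i*
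```

The last line is effective by difference Galois theory (Section 7.1), and the loop terminates by Theorem 2.2.

### The Termination Argument

We prove Theorem 2.2 in three steps. Section 4 treats initial counter values that are algebraically independent. No singularity is ever met in this case, and the program is a monoid of semilinear maps over a function field.

Section 5 treats an arbitrary starting point, under the assumption that every component of its orbit closure projects densely to the counter space. We construct a loop sequence whose runs get past the singularities. A convexity argument deals with hyperplanes, and Hilbert's irreducibility theorem deals with the other hypersurfaces.

Section 6 combines the two steps by induction on the number of counters.

## 3 Background on Algebraic Geometry and Difference Equations

Words act by polynomial maps, so $\overline{\overline ZL}=\overline{ZL}$. Let $F$ be a subfield of $\mathbb C$. The ideal of a set of $F$-points is spanned by polynomials over $F$, as one sees by expanding coefficients in an $F$-basis of $\mathbb C$.

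Suppose that $F$ is countable and algebraically closed. If a closed set is defined over $F$, then so are its irreducible components, and its $F$-points are dense in it. An irreducible closed set $Y$ defined over $F$ has a *generic point over $F$*. This is a point $\xi\in Y$ such that every polynomial over $F$ vanishing at $\xi$ vanishes on $Y$.

We call an irreducible closed set of configurations *full* if its projection to $\mathbb C^k$ is dense. The counter values of a generic point of a full set are algebraically independent over $F$.

Now let $C$ be an algebraically closed field of characteristic zero and let $A\in \mathrm{GL}_r(C(t))$. The equation $Y(t+1)=Y(t)A(t)$ has a Galois group $\mathrm{Gal}(A)$, which is a linear algebraic group over $C$. We need only its dimension, through the following three results.

**Theorem 3.1** ([20, Theorem 1.13 and Proposition 4.1]). *Let $Y(t)\in\mathrm{GL}_r(C)$, for integers $t\ge t_0$, be a solution. The closure of $\{(t,Y(t)):t\ge t_0\}$ in $C\times \mathrm{GL}_r(C)$ has dimension $1+\dim\mathrm{Gal}(A)$.*

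Indeed, the coordinate ring of the generic fibre of this closure over the $t$-line is generated over $C(t)$ by the germs of the entries of $Y$ and of $1/\det Y$. The cited results say that this is the Picard–Vessiot ring, and that its spectrum is a torsor under $\mathrm{Gal}(A)$.

**Theorem 3.2** (Feng [7]). *For $C=\overline{\mathbb Q}$, the group $\mathrm{Gal}(A)$ is computable from $A$.*

Let $D$ be a finitely generated $\overline{\mathbb Q}$-algebra that is a domain, and let $C$ be the algebraic closure of its fraction field. Suppose that $A=A'/a$ with $A'\in D[t]^{r\times r}$ and $a\in D[t]$. Call a $\overline{\mathbb Q}$-algebra homomorphism $\psi:D\to\overline{\mathbb Q}$ *admissible* if the polynomial $\psi(a\det A')$ is nonzero.

**Theorem 3.3** (Feng [8]). *Some admissible $\psi$ satisfies $\dim\mathrm{Gal}(\psi A)=\dim\mathrm{Gal}(A)$.*

The main theorem of [8] says that, once $D$ is enlarged so that $\mathrm{Gal}(A)$ is defined over it, $\mathrm{Gal}(\psi A)$ is the specialisation of $\mathrm{Gal}(A)$ for a Zariski dense set of $\psi$. The form above follows because admissibility and preservation of dimension hold on a nonempty open set.

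## 4 Semilinear Maps

Let $F\subseteq\mathbb C$ be a field and $K=F(x_1,\dots,x_k)$. Let $\mathcal M=\mathbb Z^k\times K^{n\times n}$ be the monoid with product
$$(d,A)(d',A')=\big(d+d',\ A(x)A'(x+d)\big).$$
We call $d$ the *shift* of $(d,A)$. The monoid acts on column vectors by $(d,A)v=A(x)v(x+d)$. Its elements of shift $d$ correspond exactly to the maps $K^n\to K^n$ that are semilinear for the automorphism $x\mapsto x+d$. Kernels and images are $K$-subspaces of complementary dimensions, and the *rank* is the dimension of the image. An element is *nilpotent* if some power of it has rank $0$.

### 4.1 Products of Constant Rank

For $a,b$ of the same rank $r$, write $a\to b$ if $\ker a\cap\operatorname{im}b=0$. By induction, a product $a_1\cdots a_m$ of elements of rank $r$ has rank $r$ if and only if $a_1\to\cdots\to a_m$. In that case its image is $\operatorname{im}a_1$ and its kernel is $\ker a_m$.

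**Lemma 4.1.** *Let $a_1,b_1,\dots,a_t,b_t$ have rank $r$, with $a_i\to b_i$ for all $i$. Suppose that $a_i\not\to b_j$ for all $i<j$, or that $a_i\not\to b_j$ for all $i>j$. Then $t\le2^n$.*

*Proof.* Let $\kappa_i$ be the wedge product of a basis of $\ker a_i$, and $\iota_j$ that of a basis of $\operatorname{im}b_j$. Then $a_i\to b_j$ if and only if $\kappa_i\wedge\iota_j\ne0$. The matrix $(\kappa_i\wedge\iota_j)$ is triangular with nonzero diagonal. Hence the $\iota_j$ are linearly independent in $\bigwedge^rK^n$. ∎

**Lemma 4.2.** *There is a number $R=R(n)$ such that, whenever $a_1\cdots a_R$ has nonzero rank, some factor $a_i\cdots a_j$ with $i\le j$ is not nilpotent.*

*Proof.* Colour each pair $i<j$ by the rank of $a_{i+1}\cdots a_j$. For large $R$, Ramsey's theorem gives consecutive factors $b_1,\dots,b_t$, with $t=2^n+2$, such that all products $b_i\cdots b_j$ have the same rank $r>0$. In particular $b_i\to b_{i+1}$.

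Lemma 4.1, applied to these $t-1$ pairs, shows that $b_j\to b_i$ for some $i\le j$. All powers of $b_i\cdots b_j$ then have rank $r$. ∎

### 4.2 Groups

For the rest of this section, $F$ is finitely generated over $\mathbb Q$ and $\varphi:\Sigma^*\to\mathcal M$ is a morphism. Give $\mathcal M$ the topology induced by the Zariski topology of $K^{k+n^2}$. Every subspace of $\mathcal M$ is Noetherian and has finite dimension.

Multiplication is continuous in each argument separately. Left multiplication by $(d,A)$ applies a field automorphism to all coordinates, followed by an affine map. Right multiplication by $(d',A')$ involves $A'(x+d)$, which is a rational function of $d$ over $K$ whose denominator vanishes at no $d\in\mathbb Z^k$. It follows that $\overline P\,\overline Q\subseteq\overline{PQ}$ for all subsets $P,Q$.

It also follows that $PQ$ is irreducible when $P$ and $Q$ are. Indeed, suppose that $PQ\subseteq C_1\cup C_2$ with $C_1,C_2$ closed. Each set $aQ$ is irreducible, so the two closed sets $\{a:aQ\subseteq C_i\}$ cover $P$. One of them therefore contains $P$.

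**Proposition 4.3.** *Let $\pi\in\mathcal M$ be a projection of shift $0$ onto a subspace $U$. Let $H\subseteq\varphi(\Sigma^*)$ be a nonempty semigroup such that $\operatorname{im}h=hU=U$ for all $h\in H$. Then $H\pi$ consists of units of the monoid $\pi\mathcal M\pi$, and the group $G$ that it generates is contained in $\overline{\varphi(B)\pi}$ for some loop sequence $B$.*

*Proof.* Each $h\in H$ restricts to a semilinear bijection of $U$ and satisfies $\pi h=h$. So $h\mapsto h\pi$ is a homomorphism into the units of $\pi\mathcal M\pi$.

Call a subset of $G$ *good* if it lies in some $\overline{\varphi(B)\pi}$. Good sets are closed under subsets, finite unions and closure in $G$. They are also closed under products: if $P\subseteq\overline{\varphi(B)\pi}$ and $g\in G$, then $Pg\subseteq\overline{\varphi(B)g}$, because $\pi g=g$.

A nonempty closed subsemigroup $Y$ of $G$ is a subgroup. To see this, take $g\in Y$. The chain of closed sets $Y\supseteq gY\supseteq g^2Y\supseteq\cdots$ stabilises, so $gY=Y$.

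Hence, for $h\in H\pi$, the closure $Y_h$ in $G$ of $\{h^j:j\ge1\}$ is a good subgroup. In particular $\{h^{-1}\}$ is good, and so every singleton of $G$ is good.

Since $G$ has finite dimension, there is a maximal good irreducible closed set $J\subseteq G$ containing the identity $\pi$. If $Y$ is any good irreducible set containing $\pi$, then the closure of $JY$ in $G$ equals $J$ by maximality, so $Y\subseteq J$. Taking $Y=JJ$ and $Y=gJg^{-1}$ shows that $J$ is a normal subgroup.

Each irreducible component of $Y_h$ has a translate containing $\pi$, and so lies in a coset of $J$. Thus every $h\in H\pi$ has finite order modulo $J$. The image of the semigroup $H\pi$ in $G/J$ is therefore a group, hence all of $G/J$. So $G/J$ is a torsion group.

We claim that it is finite. The group of shifts of $G$, modulo the shifts of $J$, is a finitely generated abelian torsion group, and so is finite. It remains to consider $G_0/J_0$, where $G_0$ and $J_0$ consist of the elements of shift $0$.

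These are subgroups of $\mathrm{GL}(U)$, and $J_0$ is normal and Zariski closed in $G_0$. The quotient of their Zariski closures is a linear algebraic group over $K$ [3, Theorem 6.8]. Hence $G_0/J_0$ embeds as a torsion subgroup of some $\mathrm{GL}_N(K)$. Since $K$ is finitely generated, only finitely many roots of unity have degree at most $N$ over $K$. This subgroup thus has finite exponent, and it is finite by Burnside's theorem.

So $G$ is a finite union of cosets of $J$, each of which is good. ∎

### 4.3 Generic Counter Values

**Proposition 4.4.** *There is a loop sequence $B$ such that $\varphi(\Sigma^*)\subseteq\overline{\varphi(B)}$.*

*Proof.* Call a subset of $\mathcal M$ *covered* if it lies in some $\overline{\varphi(B)}$. Covered sets are closed under subsets, closure, finite unions and products. We show, by descending induction on $r$, that the elements of $\varphi(\Sigma^*)$ of rank $r$ form a covered set.

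Let $P$ consist of the identity and the elements of $\varphi(\Sigma^*)$ of rank greater than $r$. Let $E$ be the set of elements of rank $r$ in $P\varphi(\Sigma)$. Both sets are covered. Read a word of rank $r$ from left to right, and cut it whenever the current nonempty factor has rank $r$. This writes its image as $e_1\cdots e_mu$, where $u\in P$ and $e_1\to\cdots\to e_m$ is a path in the graph $(E,\to)$. So it suffices to cover the products along paths.

The graph may be infinite, but Lemma 4.1 gives three bounds.

1. A shortest path between two vertices has at most $2^n$ edges. Apply the lemma to its edges.
2. At most $2^n$ strongly connected components contain an edge. Order any finite family of them topologically, and apply the lemma to one edge from each.
3. A path changes component at most $2^{n+1}$ times. Apply the lemma to every second edge at which it does so.

By (2) and (3), it suffices to cover the products along paths inside one component $\Gamma$ that contains an edge.

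Fix $e\in\Gamma$, put $U=\operatorname{im}e$, and let $\pi$ be a linear projection onto $U$. Let $H$ consist of the products along paths that start at $e$ and end at a vertex with an edge to $e$. Proposition 4.3 applies to $H$, and gives $G\subseteq\overline{\varphi(B)\pi}$.

Let $v=e_1\cdots e_m$ be the product along a path in $\Gamma$. Choose four paths, each with between $1$ and $2^n+1$ edges, and define:

- $p$, the product along a path from $e_1$ to $e$, omitting the last vertex;
- $p'$, the product along a path from $e$ to $e_m$;
- $a$, the product along a path from $e$ to $e_1$, omitting the last vertex;
- $b$, the product along a path from $e_m$ to $e$, omitting both ends.

The map $p$ sends $U$ bijectively onto $\operatorname{im}v$. The map $p'$ has image $U$ and kernel $\ker v$. Hence $v=pgp'$ for a unit $g$ of $\pi\mathcal M\pi$. Now $ap$, $p'b$ and $avb$ belong to $H$, and
$$avb\pi=(ap\pi)\,g\,(p'b\pi).$$
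Therefore $g\in G$. As $\pi p'=p'$, we obtain $v\in\overline{p\,\varphi(B)\,p'}$. Both $p$ and $p'$ are products of at most $2^n+2$ elements of $E$, so they range over a covered set. Hence so does $v$. ∎

**Corollary 4.5.** *Suppose that the coefficients of a program lie in $F$, and that the coordinates of $s\in\mathbb C^k$ are algebraically independent over $F$. Then there is a loop sequence $B$ such that $\overline{(s,y)B}=\overline{(s,y)\Sigma^*}$ for all $y$.*

*Proof.* Identify $K$ with $F(s)\subseteq\mathbb C$, and apply Proposition 4.4 to $\varphi(w)=(\delta(w),\mu(w,s))$. The sets $\varphi(B)$ and $\varphi(\Sigma^*)$ consist of $K$-points and satisfy the same equations over $K$. They therefore satisfy the same equations over $\mathbb C$. Now apply the polynomial map $(d,A)\mapsto(s+d,yA)$. ∎

## 5 Escaping the Singularities

This section proves the following statement.

**Proposition 5.1.** *Let $k\ge1$, and let $z$ be a configuration such that every component of $X=\overline{z\Sigma^*}$ is full. Let $g$ be a polynomial that does not vanish identically on $X$. Then there is a loop sequence $B$ such that $\{\delta(w):w\in B,\ g(zw)\ne0\}$ is Zariski dense in $\mathbb C^k$.*

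By translating the counters, we may assume that they are $0$ in $z$. Throughout, $\|\cdot\|$ is the maximum norm and $\Delta=\max_\sigma\|\delta(\sigma)\|$.

### 5.1 Live and Persistent Words

Put $K=\mathbb C(x)$. Since all components of $X$ are full, the coordinate ring $\mathbb C[X]$ is a torsion-free $\mathbb C[x]$-module. It therefore embeds in $K\otimes_{\mathbb C[x]}\mathbb C[X]$.

For $h\in\mathbb C[X]$ define $(T_wh)(\xi)=h(\xi w)$. Then $T_{uv}=T_uT_v$, and $T_w$ extends to a semilinear map of shift $\delta(w)$. It does not increase the degree in $y$. So the functions $T_wg$ span a finite-dimensional $K$-space, which is nonzero and stable under all $T_w$.

Let $N$ be a minimal nonzero stable subspace of this space. Choose a basis $h_1,\dots,h_m$ of $N$ consisting of $\mathbb C[x]$-linear combinations of the $T_wg$. Let $R=R(m)$ be as in Lemma 4.2.

Call a word $u$ *live* if $h_i(zu)\neq0$ for some $i$. Live words have three properties.

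- **(L1)** Their effects are Zariski dense. If $p(x)$ vanishes on them, then $ph_1=0$ on $X$, so $p=0$.
- **(L2)** If $v$ is a factor of a live word $u$, then $T_v$ is nonzero on $N$. Indeed, $T_uh_i\neq0$ for some $i$.
- **(L3)** There is a finite set $V$ of words such that every live $u$ satisfies $g(zuv)\ne0$ for some $v\in V$. This follows from the choice of the $h_i$.

Call a nonempty word $c$ *persistent* if $T_c$ is not nilpotent on $N$. Such a word can be iterated as long as the counters avoid a hypersurface.

**Lemma 5.2.** *For each persistent word $c$ there is a nonzero $q_c\in\mathbb Z[x]$ with the following property. If $u$ is live, $j\geq 0$, and $q_c(\delta(u)+i\delta(c))\ne0$ for $0\le i\le j$, then $uac^j$ is live for some word $a$ of length at most $m$.*

*Proof.* The subspace $N_c=\bigcap_jT_c^jN$ is nonzero, and $T_cN_c=N_c$. Choose a basis $g_1,\dots,g_r$ of it inside $\mathbb C[X]$. By minimality of $N$, the functions $T_ag_1$ with $|a|\le m$ span $N$.

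Hence there is a nonzero $q'\in\mathbb C[x]$ such that, for all $i$ and $l$,
$$q'h_i\in\langle T_ag_1:|a|\le m\rangle,\qquad q'g_l\in\langle T_cg_1,\dots,T_cg_r\rangle,\qquad q'g_l\in\langle h_1,\dots,h_m\rangle,$$
where the spans are over $\mathbb C[x]$.

Put $q''(x)=\prod_{|a|\le m}q'(x+\delta(a))$, and suppose that $q''(\delta(u)+i\delta(c))\neq0$ for $0\le i\le j$. The first relation, evaluated at $zu$, gives a word $a$ with $g_1(zua)\ne0$. The second shows, by induction on $i\le j$, that some $g_l$ is nonzero at $zuac^i$. The third shows that $uac^j$ is live.

Finally, write $q''$ as a linear combination of nonzero integer polynomials, with coefficients that are linearly independent over $\mathbb Q$. Each of these polynomials vanishes at every integer zero of $q''$. Take any one of them as $q_c$. ∎

Let $\mathcal C$ be the finite set of persistent words of length at most $mR$. Let $\Lambda\subseteq\mathbb R^k$ be the convex cone generated by their effects.

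**Lemma 5.3.** *The effect of every live word is within distance $mR\Delta$ of $\Lambda$. Moreover, $\Lambda$ has nonempty interior.*

*Proof.* Let $u$ be live, and choose $h\in N$ with $T_uh\neq0$. Let $\ell$ be a real linear form that is nonnegative on $\Lambda$. Take a shortest word $w$ such that $T_wh\ne0$ and $\ell(\delta(w))\le\ell(\delta(u))$. We claim that $|w|<mR$.

Otherwise, consider the values of $\ell\circ\delta$ on the suffixes of $w$ of lengths $0,\dots,mR$, in this order. By the Erdős–Szekeres theorem there are two cases.

In the first case, the values have a nondecreasing subsequence of length $m+1$. The corresponding vectors $T_vh$ are linearly dependent, so one of them is a combination of those that come from shorter suffixes in the subsequence. Write $w=pv$ for that suffix $v$. Since $T_p$ is semilinear, $T_{pv'}h\neq0$ for one of the shorter suffixes $v'$. As $\ell(\delta(v'))\le\ell(\delta(v))$, this contradicts the choice of $w$.

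In the second case, the values have a strictly decreasing subsequence of length $R+1$. Then $w$ has $R$ consecutive factors, of total length at most $mR$, on each of which $\ell\circ\delta$ is negative. Their product is nonzero on $N$. Lemma 4.2 gives $c\in\mathcal C$ with $\ell(\delta(c))<0$, which contradicts the choice of $\ell$.

The claim gives $\ell(\delta(u))\ge-mR\Delta$ whenever $\ell$ has operator norm at most $1$. The distance bound follows from the separation theorem for convex sets.

If $\Lambda$ had empty interior, it would lie in a rational hyperplane. The effects of live words would then lie in finitely many hyperplanes, contrary to (L1). ∎

### 5.2 Proof of Proposition 5.1

Put $q=\prod_{c\in\mathcal C}q_c$. Write its irreducible factors over $\mathbb Q$ with integer coefficients. Denote the linear ones by $\ell_i(x)+b_i$, with $\ell_i$ homogeneous, and those of higher degree by $f_j$. Set
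$$\rho=\sum_{c\in\mathcal C}\big(\|\delta(c)\|+m\Delta\big).$$

**Step 1: choosing a direction.** By (L1), the signs of the linear factors can be chosen so that the live effects at which all of them are positive form a Zariski dense set. A dense set is not contained in finitely many hypersurfaces. Hence:

> $(\ast)$ For every $L$ there is a live word with effect $p_0$ such that $\ell_i(p_0)+b_i>L$ for all $i$, and $q$ has no integer zero within distance $L$ of $p_0$.

By $(\ast)$ and Lemma 5.3, all the $\ell_i$ are positive at some point of $\Lambda$. They are therefore positive on a nonempty open subcone of $\Lambda$. Choose a nonzero integer vector $d$ in this subcone at which the top-degree homogeneous part of $q$ does not vanish. Replace $d$ by a positive multiple, so that the ball of radius $\rho+1$ around $d$ lies in $\Lambda$.

For every $e\in\mathbb Z^k$, the polynomial $q(e+td)\in\mathbb Z[t]$ is then nonzero, and $f_j(e+td)$ has degree $\deg f_j$.

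**Step 2: steering.** Say that a word $u$ *tracks* $p\in\mathbb Z^k$ if $u$ is live and $\|\delta(u)-p\|\le\rho$. For a constant $\rho'$ chosen below, call $p$ *clear* if $q$ has no integer zero within distance $\rho'$ of $p$. We claim:

> $(\ast\ast)$ If $u$ tracks a clear point $p$, and $p'\in\mathbb Z^k$ satisfies $\|p'-p-d\|\le1$, then some extension of $u$ tracks $p'$.

The vector $p'-\delta(u)$ is one of the finitely many integer vectors within distance $\rho+1$ of $d$. For each of these, fix a representation $\sum_{c\in\mathcal C}\lambda_c\delta(c)$ with $\lambda_c\ge0$. Apply Lemma 5.2 to each $c\in\mathcal C$ in turn, with $j=\lfloor\lambda_c\rfloor$.

All points at which the lemma requires a nonzero value lie within a constant distance of $p$. Let $\rho'$ be this constant. The rounding and the connecting words $a$ change the total effect by at most $\rho$. This proves $(\ast\ast)$.

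**Step 3: finding a clear ray.** Consider the finitely many polynomials $f_j(x+e+td)\in\mathbb Q[x,t]$ with $e\in\mathbb Z^k$ and $\|e\|\le\rho'$. Each is irreducible, being the image of $f_j$ under an automorphism of $\mathbb Q[x,t]$. By Hilbert's irreducibility theorem there is $r\in\mathbb Z^k$ such that all the $f_j(r+e+td)$ are irreducible in $\mathbb Q[t]$. They have degree at least two.

An irreducible integer polynomial of degree at least two has no root modulo some prime. This follows from the Frobenius density theorem, since a transitive permutation group of degree at least two contains an element without fixed points. Choose such a prime for each of our polynomials, and let $\nu$ be the product of these primes. Then
$$f_j(p+e+td)\ne0\quad\text{whenever } p\equiv r \pmod \nu,\ \ \|e\|\le\rho',\ \ t\in\mathbb Z. \tag{1}$$

Take $p_0$ from $(\ast)$, with $L$ sufficiently large in terms of $\nu$, $d$, $\rho'$ and the $\ell_i$. Choose $e_0\in\{0,\dots,\nu-1\}^k$ with $p_0+e_0\equiv r\pmod\nu$, and put $p=p_0+e_0+\nu d$. Using $(\ast\ast)$ $\nu$ times, we obtain a word that tracks $p$. The choice of $L$ ensures that the intermediate points are clear, and that all linear factors are positive within distance $\rho'$ of $p$.

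Every point $p+td$ with $t\in\mathbb N$ is now clear. For the linear factors this holds because $\ell_i(d)>0$, and for the other factors it holds by (1). So $(\ast\ast)$ gives words $u_0,u_1,\dots$, each a prefix of the next, such that $u_t$ tracks $p+td$.

**Step 4: following the ray with a single loop.** The difference $\delta(u_t)-p-td$ takes finitely many values, so it takes one of them at least $R+1$ times. This gives $R$ consecutive factors of a live word whose effects are positive multiples of $d$. By (L2) and Lemma 4.2, there is a persistent word $c_0$ whose effect is a positive integer multiple of $d$.

The polynomial $q_{c_0}$ may vanish on lines near our ray, so we move to a parallel ray. Choose $e\in\mathbb Z^k$ such that $q_{c_0}(p+e+e')\ne0$ for all integer vectors $e'$ with $\|e'\|\le\rho$. Each $q_{c_0}(p+e+e'+td)$ is then a nonzero polynomial in $t$.

By Step 1, for large $t$ all integer points within distance $\|e\|$ of $p+td$ are clear. So $(\ast\ast)$ shows that $p+e+td$ is tracked for all large $t$. Taking $t$ beyond the roots of the polynomials just mentioned, we obtain a live word $u$ such that
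$$q_{c_0}(\delta(u)+i\delta(c_0))\neq0\quad\text{for all } i\in\mathbb N.$$

**Step 5: density.** By Lemma 5.3 there are $c_1,\dots,c_k\in\mathcal C$ with linearly independent effects. Fix $j_1,\dots,j_k\in\mathbb N$. For all sufficiently large $j_0$, Lemma 5.2 and (L3) give a word
$$w=u\,a_0c_0^{j_0}\,a_1c_1^{j_1}\cdots a_kc_k^{j_k}\,v,\qquad |a_i|\le m,\quad v\in V, \tag{2}$$
with $g(zw)\ne0$. The lemma applies to $c_0$ by Step 4. For $c_1,\dots,c_k$ it requires $q$ to be nonzero at points $j_0\delta(c_0)+e''$, where $e''$ lies in a finite set independent of $j_0$. By Step 1 this holds for large $j_0$.

Some loop sequence $B$ contains all words of the form (2). The effect of such a word is $\sum_{i=0}^kj_i\delta(c_i)+o$, where $o$ belongs to a fixed finite set $O$.

Suppose that a polynomial $P$ vanishes on $\{\delta(w):w\in B,\ g(zw)\neq0\}$. Then $\prod_{o\in O}P(x+o)$ vanishes at $\sum_ij_i\delta(c_i)$ for all $j_1,\dots,j_k$ and all sufficiently large $j_0$. Being polynomial in $j_0$, it also vanishes there for $j_0=0$. The points $\sum_{i\ge1}j_i\delta(c_i)$ are Zariski dense, so $P=0$. ∎

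## 6 Flatness

A language $L$ is *flat from* $Z$ if $ZL\subseteq\overline{ZB}$ for some loop sequence $B$. It is *flat* if it is flat from every $Z$. Flatness from $Z$ and from $\overline Z$ are equivalent. Finite languages are flat, and flat languages are closed under finite unions and concatenation. Theorem 2.2 says that $\Sigma^*$ is flat.

**Lemma 6.1.** *If $L$ is flat from every point of a closed set $Z$, then it is flat from $Z$.*

*Proof.* We may assume that $Z$ is irreducible. Let $F$ be a countable algebraically closed field over which $Z$ and the program are defined, and let $\xi$ be a generic point of $Z$ over $F$. Choose $B$ with $\xi L\subseteq\overline{\xi B}$.

The set $\overline{ZB}$ is defined over $F$. For $w\in L$, the closed set $\{z:zw\in\overline{ZB}\}$ is thus defined over $F$ and contains $\xi$. Hence it contains $Z$. ∎

**Lemma 6.2.** *Assume Theorem 2.2 for programs with fewer than $k$ counters. Consider a program with $k$ counters, and a finite automaton over $\Sigma$ such that the effects of the cycles at any one state span a proper subspace of $\mathbb Q^k$. Then the language of the automaton is flat.*

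*Proof.* Split paths at the edges between strongly connected components. It then suffices to treat the language $L$ of paths from a state $q_0$ to a state $q_1$ inside one component. By Lemma 6.1, it suffices to start from a single configuration $(s,y)$.

The effects of the cycles at $q_0$ generate a lattice of rank $k'<k$. Let $\iota$ be a linear parametrisation of this lattice by $\mathbb Z^{k'}$. For each state $q$, let $o_q$ be the effect of a fixed path from $q_0$ to $q$, with $o_{q_0}=0$. For an edge $(q,\sigma,q')$, the vector $o_q+\delta(\sigma)-o_{q'}$ lies in the lattice.

Define a program with $k'$ counters $x'$, whose letters are the edges of the component. It has a block of variables $(y_q,\lambda_q)\in\mathbb C^n\times\mathbb C$ for each state $q$. The letter $(q,\sigma,q')$ has effect $\iota^{-1}(o_q+\delta(\sigma)-o_{q'})$. It writes
$$\big(y_q\,\mu(\sigma,s+o_q+\iota x'),\ \lambda_q\big)$$
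into block $q'$, and zero into all other blocks. Start with $x'=0$, with $(y,1)$ in block $q_0$, and with zero elsewhere.

After a word has been read, $\lambda_{q_1}\ne0$ holds exactly when the word is a path from $q_0$ to $q_1$. In that case $(s+o_{q_1}+\iota x',\,y_{q_1})$ is the configuration that the original program reaches on the label of the path.

By assumption, some loop sequence reaches a dense subset of the orbit of the new program. Density is preserved on intersecting with the open set $\lambda_{q_1}\neq0$. Replacing edges by their labels therefore gives a loop sequence $B$ with $(s,y)L\subseteq\overline{(s,y)B}$. ∎

*Proof of Theorem 2.2.* We use induction on $k$. By Lemma 6.1, it suffices to show that $\Sigma^*$ is flat from each configuration. For $k=0$ this is Corollary 4.5.

Let $k\geq 1$, and suppose that flatness fails from some configuration. By the Noetherian property, we may choose such a configuration $z$ for which $X=\overline{z\Sigma^*}$ is minimal. Every letter maps each irreducible component of $X$ into some component, and it maps a full component into a full one. Let $X'$ be the union of the full components.

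**Case 1: $X'\ne X$.** Form a finite automaton whose states are the components that are not full, with an edge $(Y,\sigma,Y')$ whenever $Y\sigma\subseteq Y'$. Let $L$ be the set of labels of its paths.

Let $w$ label a cycle at $Y$, and let $W$ be the closure of the projection of $Y$ to $\mathbb C^k$. Then $W+\delta(w)\subseteq W$, and hence $W+\mathbb C\delta(w)\subseteq W$. Since $W\ne\mathbb C^k$, the effects of these cycles span a proper subspace. By Lemma 6.2, there is a loop sequence $B$ with $z(L\cup L\Sigma)\subseteq\overline{zB}$.

Put $Z'=X'\cap\overline{zB}$. The orbit closure of each point of $Z'$ lies in $X'$, and so is smaller than $X$. By minimality and Lemma 6.1, we have $Z'\Sigma^*\subseteq\overline{Z'B'}$ for some loop sequence $B'$.

Given a word $w$, follow it through the components of $X$, starting from one that contains $z$. Either $w\in L$, or some prefix of $w$ in $L\cup L\Sigma$ takes $z$ into $X'$, and hence into $Z'$. In both cases $zw\in\overline{zBB'}$. This is a contradiction.

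**Case 2: $X'=X$.** Call a point of $X$ a *generator* if its orbit is dense in $X$. We will find a generator with generic counter values in some set $\overline{zB}$.

Let $F$ be a countable algebraically closed field containing the coefficients of the program and the coordinates of $z$. Then $X$ is defined over $F$. Let $X_1$ be a component containing $z$, and let $\xi=(s,y_0)$ be a generic point of $X_1$ over $F$.

First, $\xi$ is a generator. Take any finite family of monomials $m_i$ that are linearly independent as functions on $X$. Since $z$ is a generator, there are words $w_j$ with $\det(m_i(zw_j))\ne0$. This determinant is a polynomial over $F$ in the starting point, so it is also nonzero at $\xi$. The monomials are thus independent on $\xi\Sigma^*$, and it follows that $\overline{\xi\Sigma^*}=X$.

Next we spread this property to an open set. Let $S$ be the closure of $\{(\delta(w),\mu(w,s)):w\in\Sigma^*\}$ in $\mathbb C^{k+n^2}$. It is defined over $F(s)$. For $(s,y)\in X_1$, the constructible set
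$$O_y=\{(s+d,\,yA):(d,A)\in S\}\subseteq X$$
has the same closure as the orbit of $(s,y)$. So $(s,y)$ is a generator if and only if $\dim(O_y\cap Y)=\dim Y$ for every component $Y$ of $X$.

By constructibility of fibre dimension, this condition on $y$ is a Boolean combination of polynomial equations over $F(s)$. It holds at $y_0$. Moreover, every equation over $F(s)$ satisfied by $y_0$ holds for all $y$ with $(s,y)\in X_1$, because $\xi$ is generic. Hence there is $g\in F[x,y]$ such that $g(\xi)\ne0$ and every $(s,y)\in X_1$ with $g(s,y)\ne0$ is a generator.

The same statement holds for any other tuple $s'$ that is algebraically independent over $F$, since an automorphism of $\mathbb C$ over $F$ takes $s$ to $s'$. Multiply $g$ by a polynomial over $F$ that vanishes on the other components of $X$ but not on $X_1$. Then every $(s',y)\in X$ with $s'$ algebraically independent over $F$ and $g(s',y)\neq0$ is a generator.

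Apply Proposition 5.1 to $g$, obtaining a loop sequence $B$. The closure of $\{zw:w\in B,\ g(zw)\ne0\}$ is defined over $F$ and has a full component, on which $g$ does not vanish identically. A generic point $\eta$ of this component over $F$ lies in $\overline{zB}$. It is a generator, and its counter values are algebraically independent over $F$. Corollary 4.5, applied over the field generated by the coefficients of the program, gives a loop sequence $B'$ such that
$$X=\overline{\eta\Sigma^*}=\overline{\eta B'}\subseteq\overline{zBB'}.$$
This is again a contradiction. ∎

## 7 Computing Invariants

We use standard algorithms over finitely generated fields and their algebraic closures: elimination, contraction of ideals, radicals, dimension and irreducible decomposition (see, for example, [9]).

### 7.1 Accelerating a Loop

**Proposition 7.1.** *Given a program and a closed set $Z$, both defined over $\overline{\mathbb Q}$, and a word $w$, one can compute $\overline{Zw^*}$.*

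*Proof.* We may assume that $Z$ is irreducible. Let $D=\overline{\mathbb Q}[Z]$, let $F$ be its fraction field, and let $C$ be the algebraic closure of $F$. The coordinate functions form a point $(s,y)\in F^{k+n}$. Its iterates under $w$ are $(s+t\delta(w),\,y(t))$, where
$$y(t+1)=y(t)M(t),\qquad M(t)=\mu(w,s+t\delta(w)).$$
A polynomial over $\overline{\mathbb Q}$ vanishes on $Zw^*$ if and only if it vanishes on these iterates. It therefore suffices to compute their ideal over $C$. This ideal is defined over $F$, and we then contract it to $\overline{\mathbb Q}[x,y]$.

*Reduction to an invertible system.* For a polynomial column vector $b(t)$, the $n+1$ vectors $M(t)\cdots M(t+j-1)\,b(t+j)$, with $0\le j\le n$, are linearly dependent over $C(t)$. So the sequence $y(t)b(t)$ satisfies a computable nontrivial linear recurrence with polynomial coefficients.

Take such a recurrence for each coordinate of $y(t)$. Discard zero coefficients at both ends, and shift the index. A recurrence of order zero shows that the coordinate vanishes from a computable index onwards. Every other recurrence has an invertible companion matrix. Let $A\in\mathrm{GL}_r(F(t))$ be the direct sum of these matrices, or $A=(1)$ if there are none.

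Choose $t_0$ so that the recurrences apply, and $A(t)$ is defined and invertible, for all integers $t\ge t_0$. Put $Y(t_0)=I$ and $Y(t+1)=Y(t)A(t)$. For $t\ge t_0$, the $t$-th iterate is the image of $p_t=(t,Y(t))$ under a known affine map. So it suffices to compute the closure $W_0$ of $\{p_t:t\ge t_0\}$ in $C\times\mathrm{GL}_r(C)$. We need three observations.

*(a) It is decidable whether a given polynomial $P$ vanishes on $W_0$.* The monomials of bounded degree in the entries of $Y(t)$ satisfy a linear system with rational coefficients. As above, $P(p_t)$ satisfies a computable recurrence. It then suffices to check finitely many initial terms, going past the integer roots of the leading coefficient.

*(b) Every component of $W_0$ has dimension $1+\dim\mathrm{Gal}(A)$.* The map $(t,Y)\mapsto(t+1,YA(t))$ is an isomorphism between open sets, and it takes $p_t$ to $p_{t+1}$. The closure of $\{p_t:t>t_0\}$ differs from $W_0$ at most in the point $p_{t_0}$. Hence the local dimension of $W_0$ at $p_t$ does not depend on $t$. By density, each component contains some $p_t$ that lies on no other component. All components thus have the same dimension, which is given by Theorem 3.1.

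*(c) Every admissible $\psi:D\to\overline{\mathbb Q}$ satisfies $\dim\mathrm{Gal}(\psi A)\le\dim\mathrm{Gal}(A)$.* For large $t_1$, the solution $Y'(t)$, $t\geq t_1$, with $Y'(t_1)=I$ has entries in the localisation of $D$ at $\ker\psi$. It specialises to a solution for $\psi A$. If finitely many monomials are linearly independent on the points $(t,\psi Y'(t))$, then a determinant of their values is nonzero. This determinant is also nonzero before specialisation. So algebraically independent coordinates remain algebraically independent, and the inequality follows from Theorem 3.1.

Now search exhaustively for the following data:

1. finitely many polynomials vanishing on $W_0$, with zero set $W\subseteq C\times\mathrm{GL}_r(C)$;
2. an admissible $\psi$ with $\dim W\le1+\dim\mathrm{Gal}(\psi A)$;
3. for each component of $W$, a point $p_t$ that lies on it and on no other component.

These conditions can be checked, by (a) and Theorem 3.2. They can be met with $W=W_0$, by Theorems 3.1 and 3.3. So the search terminates.

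Suppose that the conditions hold. A point $p_t$ from (3) lies on a component of $W_0$, whose dimension is at least $\dim W$ by (b) and (c). That component must equal the unique component of $W$ through $p_t$. Hence $W=W_0$. ∎

*Proof of Theorem 2.1.* Run the procedure `closure` of Section 2. Its steps are effective by Proposition 7.1. After $i$ iterations, $X=\overline{Zw_1^*\cdots w_i^*}$, which contains $Z$ and is contained in $\overline{Z\Sigma^*}$. So the test succeeds exactly when $X=\overline{Z\Sigma^*}$. Every loop sequence is contained in $w_1^*\cdots w_i^*$ for some $i$. The procedure therefore terminates by Theorem 2.2. ∎

If the input is defined over $\mathbb Q$, then so is the ideal, and its reduced Gröbner basis has rational coefficients.

### 7.2 Control Flow and Guards

A *guarded P-recursive program* is a finite directed graph of locations in which every edge carries a simultaneous assignment
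$$\textbf{if } p(x)\ne0:\qquad x\leftarrow x+d,\qquad y\leftarrow\frac{yA(x)+b(x)}{p(x)}.$$
Here $d\in\mathbb Z^k$, and $p$, $A$, $b$ are polynomial over $\overline{\mathbb Q}$. This form covers all affine updates with coefficients rational in the counters, together with polynomial disequality guards on the counters.

**Corollary 7.2.** *Given a guarded P-recursive program, an initial location and a closed initial set defined over $\overline{\mathbb Q}$, one can compute the ideal of polynomial invariants at every location. For a single initial configuration, it is decidable whether the reachable set is finite, and whether all runs terminate.*

*Proof.* Use one letter for each edge, and one block of variables $(y_q,\lambda_q)$ for each location $q$. An edge from $q$ to $q'$ writes $(y_qA+\lambda_qb,\ \lambda_qp)$ into block $q'$, and zero into the other blocks. Initially, the block of the initial location holds $(y,1)$, and the other blocks are zero.

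Then $\lambda_q\ne0$ holds exactly after the words that are legal runs to $q$. After such a word, the original variables equal $y_q/\lambda_q$. Compute the closure of the reachable set by Theorem 2.1, intersect it with $\lambda_q\ne0$, and take the closure of its image under the map $(x,\,y_q/\lambda_q)$.

A set is finite if and only if its closure is finite. For termination, add a counter that counts steps. By König's lemma, all runs terminate if and only if the reachable set of the resulting program is finite. ∎

Guarding each unit decrement of $x_i$ by $x_i\neq0$ gives the vector addition systems with states. So the last assertion of the corollary extends the boundedness theorem of Karp and Miller [14] to arbitrary polynomial disequality guards. For one counter, disequality guards are studied in [2].

This special case also shows two limits of the result. Finite reachability sets of vector addition systems can have non-primitive-recursive size [17]. By Bézout's inequality, the same is then true of the degrees of the polynomials that define them. Furthermore, boundedness is undecidable once resets $x_i\leftarrow0$ are allowed [6]. As in [10], the ideal of invariants is then not computable.

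### 7.3 Minimisation and Learning

A P-finite automaton $(\alpha,\mu,\beta)$ of dimension $n$, in the sense of [4], has $\alpha\in\mathbb Q^{1\times n}$, $\mu(\sigma)\in\mathbb Q[x]^{n\times n}$ and $\beta\in\mathbb Q[x]^{n\times 1}$. It computes
$$f(w)=\alpha\,\mu(w,1)\,\beta(|w|+1).$$
It is *minimal* if no P-finite automaton of smaller dimension computes $f$. The degrees of the weights are not restricted.

This freedom matters. In the loop of Section 2 with parameter $N$, the output $y_1+y_2$ is computed with two states and weights of degree one. It is also computed with one state and the final weight $1+x(x+1)\cdots(x+N-1)/N!$.

**Theorem 7.3.**

1. *Given P-finite automata computing $f_1,\dots,f_r$, one can compute the ideal of all polynomials $P$ such that $P(|w|,f_1(w),\dots,f_r(w))=0$ for every word $w$.*
2. *Given a P-finite automaton, one can compute an equivalent minimal one.*
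3. *A minimal P-finite automaton can be exactly learned with a number of membership and equivalence queries that is polynomial in the size of the target and the length of the longest counterexample.*

*Proof.* For (1), apply Theorem 2.1 to the direct sum of the automata, and take the closure of the image under the output map.

For (2), make the functions $\Sigma^*\to\mathbb Q$ into a $\mathbb Q[x]$-module by setting $(ph)(u)=p(|u|+1)h(u)$. Let $M_f$ be the submodule generated by the columns $u\mapsto f(uv)$ of the Hankel matrix of $f$. We claim that the minimal dimension equals the least number of generators of $M_f$.

Given an automaton of dimension $n$ for $f$, the $n$ coordinates of $u\mapsto\alpha\mu(u,1)$ generate a module containing $M_f$. Since $\mathbb Q[x]$ is a principal ideal domain, $M_f$ has a generating set of size at most $n$.

Conversely, let the entries of $h=(h_1,\dots,h_m)$ generate $M_f$. This module contains $f$ and the functions $u\mapsto h_j(u\sigma)$. So there are polynomial matrices $\mu'(\sigma)$ and a polynomial vector $\beta'$ such that
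$$h(u\sigma)=h(u)\,\mu'(\sigma,|u|+1),\qquad f(u)=h(u)\,\beta'(|u|+1).$$
Then $(h(\varepsilon),\mu',\beta')$ is an automaton of dimension $m$ that computes $f$. This proves the claim.

It remains to compute a presentation of $M_f$. Send a column vector $p\in\mathbb Q[x]^n$ to the function $u\mapsto\alpha\mu(u,1)p(|u|+1)$. This map takes the backward module $\mathcal B$, generated by the vectors $\mu(v,x)\beta(x+|v|)$, onto $M_f$. Generators of $\mathcal B$ are computed in [4, Section 5.1]. The kernel of the map is
$$\mathcal K=\{p\in\mathbb Q[x]^n:\ y\,p(x)\in I\},$$
where $I$ is the ideal of invariants from the configuration $(1,\alpha)$.

Compute $I$ by Theorem 2.1, and take a Gröbner basis for a monomial order that first compares total degree in $y$. The elements of $I$ of degree at most one in $y$ form a $\mathbb Q[x]$-module. This module is generated by the basis elements of degree at most one in $y$, together with the products of the $y_i$ with the basis elements of degree zero. Intersecting it with the module of linear forms in $y$ gives $\mathcal K$.

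We thus have a presentation of $M_f\cong\mathcal B/(\mathcal B\cap\mathcal K)$, and its Smith normal form gives a smallest generating set. If $p(x)$ represents $h_j$, then $\mu(\sigma,x)p(x+1)$ represents $u\mapsto h_j(u\sigma)$. So $\mu'$ and $\beta'$ are found by solving linear systems over $\mathbb Q[x]$.

For (3), run the polynomial-time learner of [4] and apply (2) to its output. The second step asks no queries, although we do not claim that it runs in polynomial time. ∎

## References

[1] R. Ait El Manssour, M. Naraghi, M. Shirmohammadi and J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373, 2025.

[2] S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi and J. Worrell. Coverability in 1-VASS with disequality tests. CONCUR 2020.

[3] A. Borel. *Linear Algebraic Groups*, second edition. Springer, 1991.

[4] A. Buna-Marginean, V. Cheval, M. Shirmohammadi and J. Worrell. On learning polynomial recursive programs. POPL 2024. arXiv:2310.14725.

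[5] H. Derksen, E. Jeandel and P. Koiran. Quantum automata and algebraic groups. *J. Symbolic Comput.* 39, 2005.

[6] C. Dufourd, A. Finkel and Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.

[7] R. Feng. On the computation of the Galois group of linear difference equations. *Math. Comp.* 87, 2018. arXiv:1503.02239.

[8] R. Feng. Difference Galois groups under specialization. *Trans. Amer. Math. Soc.* 374, 2021. arXiv:1708.07944.

[9] P. Gianni, B. Trager and G. Zacharias. Gröbner bases and primary decomposition of polynomial ideals. *J. Symbolic Comput.* 6, 1988.

[10] E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell. Polynomial invariants for affine programs. LICS 2018. arXiv:1802.01810.

[11] A. Humenberger, M. Jaroschek and L. Kovács. Automated generation of non-linear loop invariants utilizing hypergeometric sequences. ISSAC 2017.

[12] A. Humenberger, M. Jaroschek and L. Kovács. Invariant generation for multi-path loops with polynomial assignments. VMCAI 2018.

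[13] G. Jacob. Un théorème de factorisation des produits d'endomorphismes de $K^N$. *J. Algebra* 63, 1980.

[14] R. M. Karp and R. E. Miller. Parallel program schemata. *J. Comput. System Sci.* 3, 1969.

[15] L. Kovács. Reasoning algebraically about P-solvable loops. TACAS 2008.

[16] J. Leroux and G. Sutre. Flat counter automata almost everywhere! ATVA 2005.

[17] E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. *J. ACM* 28, 1981.

[18] M. Müller-Olm and H. Seidl. Computing polynomial program invariants. *Inform. Process. Lett.* 91, 2004.

[19] J. Müllner, M. Moosbrugger and L. Kovács. Strong invariants are hard: on the hardness of strongest polynomial invariants for (probabilistic) programs. POPL 2024.

[20] M. van der Put and M. F. Singer. *Galois Theory of Difference Equations*. Lecture Notes in Mathematics 1666, Springer, 1997.
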